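# Exponential Rates and Optimal Exploration in Top-Two Thompson Sampling for Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-two Thompson sampling selects features by fitting a model either on a sampled subset or on the features about which two sampled subsets disagree. Wu proved consistency under strong identifiability, and asked whether the posterior converges exponentially in the number of rounds and how the exploration probability δ should be set. We answer both questions. We prove a finite-time exponential bound that allows rewards to be nonstationary, correlated and dependent on the subset played. Its leading constant is asymptotically sharp for sparse problems. When mean rewards depend only on the subset, we determine the exact exponent and show that it can be random. In that setting, a rule with no tuning parameter attains the best exponent among all ways of choosing between the two plays. A fixed δ guarantees exactly the fraction min{δ, (1−δ)²} of this optimum.

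## 1 Introduction

Suppose that an outcome is generated as

$$y=f(\mathbf x_{S^*})+\epsilon,$$

where $S^*$ is an unknown subset of $K$ observed features. The task of feature selection is to recover $S^*$. Bandit methods approach it by repeatedly fitting a base learner on a subset of the features. Each feature in the subset receives a binary reward, which updates a Beta posterior for that feature.

Wu [n.d.] proposes a top-two Thompson sampling (TTTS) algorithm for this task. The main result of that paper, its Proposition 4.1, assumes strong identifiability: whichever subset is played, true features have mean reward above $1/2+\alpha$ and noise features have mean reward below $1/2-\alpha$. It shows that every feature is played infinitely often and that its posterior error is eventually exponentially small in its own number of plays. This gives no rate in the number of rounds $t$. Wu leaves open whether the rate is exponential in $t$, what the optimal exploration probability $\delta$ is, how to tune it, and how much is lost at $\delta=1/2$.

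The difficulty is that the Beta model is misspecified. The mean reward of a feature changes from one play to the next, so further plays can systematically *reduce* the evidence about it, even though every mean lies on the correct side of $1/2$. We call this effect dilution.

We first bound the posterior error at all times under strong identifiability alone. The exponent is $\rho_\alpha\delta d_\alpha/K$, where $d_\alpha$ is a Kullback–Leibler divergence and $\rho_\alpha$ is an explicit dilution factor. An example matches it up to a factor that tends to one for sparse problems. The worst-case exponent is therefore cubic in the margin $\alpha$, whereas it is quadratic for stationary rewards.

Next, we let the means depend only on the subset played. The allocation then converges to one of finitely many equilibria, and this equilibrium determines the exact exponent. Finally, we find the optimal way to explore and the exact worst-case cost of each fixed $\delta$. The choice $\delta=1/2$ can lose a factor of four.

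### 1.1 Related work

Liu and Ročková [2021] introduce Thompson variable selection and the strong identifiability condition, and prove regret bounds and consistency. Le and Lin [2026] study another Thompson-type selector under a similar margin condition. Their error bounds, like Wu's, are expressed in the number of plays of a feature.

Russo [2016] introduces top-two sampling for best-arm identification. He obtains the optimal posterior exponent and shows that a fair coin loses at most a factor of two. Shang et al. [2020] and Jourdan et al. [2022] extend the analysis to further reward models and to fixed confidence. Jourdan and Degenne [2023] and Nguyen and Dam [2026] give non-asymptotic bounds for top-two rules with index-based leaders and challengers. You et al. [2023] and Qin and You [2023] remove the tuning parameter by letting the choice depend on the two candidates, an idea that we use in Section 5. The latter paper also gives an asymptotically optimal rule for thresholding bandits. These results assume a fixed reward distribution for each arm and one arm per round, so they do not cover dilution.

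Two of our arguments have older sources. Examining the last play of a frequently played arm is the approach of Locatelli et al. [2016] to thresholding bandits. The potential in Section 4 is that of Beckmann et al. [1956] for congestion models, and we analyze it by the Lyapunov methods of Benaïm [1999] and Benaïm et al. [2005]. Path-dependent limits also occur for ordinary Thompson sampling under misspecification [Dai et al., 2026].

### 1.2 Outline

Section 2 describes the model and the algorithm. Section 3 gives the exponential bound, Section 4 the exact exponent, and Section 5 the results on exploration. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Top-Two Sampling for Feature Selection

### 2.1 Set-up and notations

Let $S^*$ be a nonempty proper subset of $[K]$, and let $m=K-|S^*|$ be the number of noise features. In round $t$ the agent plays $S_t\subseteq[K]$ and observes $r_t^k\in\{0,1\}$ for each $k\in S_t$. The parameters $\theta_k$ have independent Beta priors, updated by the usual counts of ones and zeros.

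Write $\Pi_t$ for the posterior after $t$ rounds and $q_k(t)=\Pi_t(\theta_k\ge1/2)$. The posterior probability of a subset is

$$\Pi_t(S)=\prod_{k\in S}q_k(t)\prod_{k\notin S}(1-q_k(t)).$$

We measure concentration by

$$\Lambda_t=-\log\bigl(1-\Pi_t(S^*)\bigr).$$

Let $\mathcal F_t$ be the history through round $t$. Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$ and the agent's draws in round $t$. The joint law of the rewards in round $t$ may depend on $\mathcal G_t$. Set $Y_t^k=r_t^k$ for $k\in S^*$ and $Y_t^k=1-r_t^k$ otherwise, so that $Y_t^k=1$ means that the reward agrees with the truth.

**Assumption 1 (Strong identifiability)** *There is $\alpha\in(0,1/2)$ such that $E[Y_t^k\mid\mathcal G_t]\ge p:=1/2+\alpha$ for all $t$ and all $k\in S_t$.*

This is the part of Wu's assumption that is used in the proof of Wu's Proposition 4.1.

With the convention $0\log 0=0$, define

$$\varphi_\theta(x)=x\log(2\theta)+(1-x)\log(2-2\theta),\qquad d(x)=\varphi_x(x)=\sup_{0<\theta<1}\varphi_\theta(x).$$

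Thus $d(x)$ is the divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(1/2)$. Put $d_\alpha=d(p)$.

The function $\theta\mapsto\varphi_\theta(p)$ is strictly concave. It vanishes at $1/2$ and at exactly one point $\theta_\alpha\in(p,1)$. The *dilution factor* is

$$\rho_\alpha=\frac{\log(2\theta_\alpha)}{\log 2}\in(0,1).$$

With $y=2\theta_\alpha-1$, the defining equation reads $\frac12\log(1-y^2)+\alpha\log\frac{1+y}{1-y}=0$. Hence, as $\alpha\to0$, we have $y\sim4\alpha$, $\rho_\alpha\sim4\alpha/\log2$ and $d_\alpha\sim2\alpha^2$.

### 2.2 The algorithm

**Algorithm 1** TTTS (Wu's Algorithm 3)

Input: Beta priors and an exploration probability $\delta\in(0,1]$. In each round $t$:

1. Draw a leader $L_t\subseteq[K]$ from $\Pi_{t-1}$.
2. Draw a challenger $L'_t$ from $\Pi_{t-1}$, repeating until $L'_t\ne L_t$. Let $D_t=L_t\triangle L'_t$.
3. With probability $\delta$, *explore* by playing $S_t=D_t$. Otherwise play $S_t=L_t$.
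4. Update the posteriors of the features in $S_t$.

We draw the challenger in every round for convenience; this does not affect the law of the plays. A *selection rule* is any replacement for step 3 that chooses between $L_t$ and $D_t$. It may use the history, the two draws and further randomization.

## 3 Exponential Posterior Concentration

Our main result needs neither stationarity nor independence across features.

**Proposition 3.1 (Exponential concentration)** *Under Assumption 1, the following hold for TTTS with a constant $c\ge1$. This constant depends only on $\alpha$ and on the smallest and largest prior parameters, and it stays bounded as $\alpha\to0$.*

1. *Let $\varepsilon,\eta\in(0,1)$ and $\ell_t=\log(8K(t+2)^2/\eta)$. With probability at least $1-\eta$, for all $t\ge1$,*

$$\Lambda_t\ge(1-\varepsilon)\frac{\rho_\alpha\delta d_\alpha}{K}\,t-\frac{c\ell_t}{\varepsilon},\qquad \max_{0\le s\le t}\Lambda_s\ge(1-\varepsilon)\frac{\delta d_\alpha}{K}\,t-\frac{c\ell_t}{\varepsilon}.$$

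2. *Almost surely, $\liminf_{t\to\infty}\Lambda_t/t\ge\rho_\alpha\delta d_\alpha/K$.*

3. *For every $t$,*

$$E[1-\Pi_t(S^*)]\le9K(t+2)^2\exp\Bigl(-\frac{\rho_\alpha\delta d_\alpha t}{8cK}\Bigr).$$

Proof: See Appendix B.1. □

Although there are $2^K$ candidate subsets, the bounds become informative after a number of rounds that is nearly linear in $K$. Part 3 is also a frequentist guarantee. By Markov's inequality, the set $\{k:q_k(t)\ge1/2\}$ differs from $S^*$ with probability at most twice the stated bound.

The two inequalities in part 1 differ by the factor $\rho_\alpha$. The next result shows that this factor is necessary.

**Proposition 3.2 (Sharpness)** *For every $\alpha$, every $\delta$ and every $S^*$ with $m\ge2$, there is a reward process satisfying Assumption 1 under which TTTS has*

$$\liminf_{t\to\infty}\frac{\Lambda_t}{t}\le\frac{\rho_\alpha\delta d_\alpha}{m-1}\quad a.s.$$

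Proof: See Appendix B.2. □

The upper and lower bounds have ratio $K/(m-1)$, which tends to one when $|S^*|=o(K)$. With 1000 features of which 10 are true, they differ by about 1.1%. For sparse problems with a small margin, the worst-case exponent is thus asymptotic to $8\delta\alpha^3/(K\log2)$.

Wu's Algorithm 3 redraws the challenger until it differs from the leader, but Wu's Appendix C analyzes a version that draws it only once. Both are consistent. Their rates are very different.

**Proposition 3.3 (Redrawing is necessary)** *Suppose Assumption 1 holds and $L'_t$ is drawn once, independently of $L_t$. Then, almost surely, $1-\Pi_t(S^*)\ge t^{-1-o(1)}$.*

Proof: See Appendix B.3. □

## 4 The Exact Exponent

We now specialize to the reward model of Wu's Appendix C. We also use the other requirement in Wu's identifiability condition, that true features perform best within $S^*$, though only in comparison with playing them alone.

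**Assumption 2 (Subset-dependent means)** *There are constants $p_k(S)$ with $E[Y_t^k\mid\mathcal G_t]=p_k(S_t)$ for $k\in S_t$. Write $\nu_k=p_k(\{k\})$ for all $k$, and $\mu_k=p_k(S^*)$ for $k\in S^*$. Then $\mu_k\ge\nu_k$ for $k\in S^*$.*

In the long run TTTS plays $S^*$ in a fraction $\beta=1-\delta$ of the rounds and single features in the others. If feature $k$ is explored in a fraction $x$ of all rounds, its evidence per round is

$$g_k(x)=\begin{cases}x\,d(\nu_k),&k\notin S^*,\\[2pt] (\beta+x)\,d\!\left(\dfrac{\beta\mu_k+x\nu_k}{\beta+x}\right),&k\in S^*.\end{cases}$$

When $\beta=0$ the second line means $x\,d(\nu_k)$. On the simplex $W=\{w\ge0:\sum_kw_k=\delta\}$, define

$$\Gamma(w)=\min_kg_k(w_k),\qquad V(w)=\sum_k\int_0^{w_k}g_k(x)\,dx.$$

Call $w\in W$ an *equilibrium* if $g_k(w_k)=\Gamma(w)$ whenever $w_k>0$.

Let $w_k(t)$ be $\delta$ times the fraction of exploration rounds $s\le t$ with $\min D_s=k$. Then $w(t)\in W$ from the first exploration round onward.

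**Proposition 4.1 (Exact exponent)** *Under Assumptions 1 and 2, the following hold for TTTS.*

1. *There are finitely many equilibria. Almost surely, $w(t)$ converges to an equilibrium $w^\infty$, and $\Lambda_t/t\to\Gamma(w^\infty)\ge\delta d_\alpha/K$.*
2. *Every local minimizer of $V$ on $W$ equals $w^\infty$ with positive probability.*
3. *If $\varphi_{\mu_k}(\nu_k)\ge0$ for all $k\in S^*$, the equilibrium is unique and $\Lambda_t/t\to\max_W\Gamma$ almost surely.*

Proof: See Appendix C.1. □

Part 1 shows that the factor $\rho_\alpha$ disappears once the means stop varying over time. Part 3 includes the case $\mu_k=\nu_k$, where the exponent is the positive solution $y$ of

$$\sum_{k\notin S^*}\frac{y}{d(\nu_k)}+\sum_{k\in S^*}\Bigl(\frac{y}{d(\mu_k)}-\beta\Bigr)_+=\delta.$$

For $\delta=1$ this reduces to the familiar exponent of thresholding bandits.

The condition in part 3 fails when a true feature is much less useful alone than alongside the others, as can happen with interactions. Exploring such a feature lowers its evidence, which causes it to be explored again. Chance may then decide which feature is caught in this cycle.

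**Corollary 4.1 (A random exponent)** *Let $K=3$, $S^*=\{1,2\}$, $\delta=1/2$, $\mu_1=\mu_2=0.9$ and $(\nu_1,\nu_2,\nu_3)=(0.55,0.6,1)$. Then two distinct values of $\lim_t\Lambda_t/t$, approximately $0.119$ and $0.141$, each occur with positive probability.*

Proof: See Appendix C.2. □

## 5 Choosing the Exploration Parameter

### 5.1 An optimal rule without tuning

Define

$$H_0=\sum_{k\notin S^*}\frac1{d(\nu_k)},\qquad H_1=\max_{k\in S^*}\frac1{d(\mu_k)},\qquad\Gamma^*=\frac1{H_0+H_1}.$$

Noise features contribute a sum because they are tested one at a time. True features contribute a maximum because they can be tested together.

**Algorithm 2** TTTS with the inclusion rule

Run Algorithm 1 with step 3 replaced by the following: play $D_t$ if $L_t\subset L'_t$, and play $L_t$ otherwise.

**Proposition 5.1 (Optimal exploration)** *Under Assumptions 1 and 2:*

1. *Every selection rule has $\limsup_t\Lambda_t/t\le\Gamma^*$ almost surely.*
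2. *Under Algorithm 2, almost surely $\Lambda_t/t\to\Gamma^*$, and the fraction of exploration rounds tends to $\delta^*=H_0/(H_0+H_1)$.*

Proof: See Appendix D.1. □

Part 1 covers every scheme that adapts $\delta$ to the posterior. Algorithm 2 finds the optimal frequency without estimating $H_0$ or $H_1$.

### 5.2 The cost of a fixed parameter

**Proposition 5.2 (Efficiency of a fixed δ)** *Under Assumptions 1 and 2, TTTS satisfies*

$$\lim_{t\to\infty}\frac{\Lambda_t}{t}\ge\min\{\delta,(1-\delta)^2\}\,\Gamma^*\quad a.s.$$

*For each $\delta$, no larger constant is valid over all instances. If $\mu_k=\nu_k$ for all $k\in S^*$, the bound holds with $\min\{\delta,1-\delta\}$.*

Proof: See Appendix D.2. □

Russo's factor of two for a fair coin therefore carries over when the means do not depend on the subset. In general the sharp factor is four. The fixed value with the best guarantee is $\delta=(3-\sqrt5)/2\approx0.382$, which loses at most a factor of $(3+\sqrt5)/2\approx2.62$.

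### 5.3 Practical considerations

Wu notes that the method lacks a good stopping criterion. Our analysis provides one. Let $N_k(t)$ be the number of plays of feature $k$ and $\bar r_k(t)$ its average reward, taken to be $1/2$ before the first play. Stop at

$$\tau=\min\{t:N_k(t)\,d(\bar r_k(t))\ge\ell_t\text{ for all }k\}.$$

**Corollary 5.1 (Stopping rule)** *Run TTTS under Assumption 1. With probability at least $1-\eta$, we have $\{k:\bar r_k(\tau)>1/2\}=S^*$, and $\tau$ is at most the first $t$ with $\delta d_\alpha t\ge4cK\ell_t$.*

Proof: See Appendix B.1. □

Repeatedly redrawing the challenger becomes slow as the posterior concentrates, but the same law can be sampled in $O(K)$ operations. Given $L_t$, let $f_k$ be the probability that a fresh draw disagrees with it at feature $k$. Choose the first disagreement with probability proportional to $f_k\prod_{j<k}(1-f_j)$, and then draw the later coordinates independently.

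## 6 Discussion

Strong identifiability is enough for TTTS to converge exponentially in the number of rounds. Dilution explains how its behavior departs from that of classical top-two methods: the worst-case exponent is cubic in the margin, the exact exponent can be random, and a fair coin can cost a factor of four.

Some limitations remain. We retain strong identifiability and do not verify it for particular base learners. The worst-case constant is determined only up to the factor $K/(m-1)$. We do not decide whether an equilibrium that is not a local minimizer of $V$ can be the limit. Finally, $\Gamma^*$ is optimal among selection rules. A method that fits much larger subsets can learn more per round, at a higher computational cost.

## References

M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

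M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 2005.

X. Dai, D. Chen, and Y. Qian. Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086, 2026.

M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*, 2023.

M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann. Top two algorithms revisited. *NeurIPS*, 2022.

Y. Le and X. Lin. Counterfactual advantage-guided Thompson sampling for high-dimensional feature selection. arXiv:2612.42752, 2026.

Y. Liu and V. Ročková. Variable selection via Thompson sampling. *Journal of the American Statistical Association*, 2021. doi:10.1080/01621459.2021.1928514.

A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

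N. Nguyen and T. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*, 2020.

E. (Y.) Wu. Limitations and opportunities of bandit algorithms for feature selection. Manuscript, n.d.

W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. *COLT*, 2023.

# Appendix

## A Preliminary Lemmas

Besides Hoeffding's lemma, Azuma's inequality and the martingale strong law, we use two standard facts. By Ville's inequality, a nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$. By the conditional Borel–Cantelli lemma, adapted events occur infinitely often exactly when the sum of their conditional probabilities diverges, up to a null set.

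Let $A_k(t)$ and $B_k(t)$ count the plays of $k$ with $Y^k=1$ and $Y^k=0$. Suppressing the time argument, set

$$\Phi_k^\theta=A_k\log(2\theta)+B_k\log(2-2\theta),$$

$$Z_k=\sup_{0<\theta<1}\Phi^\theta_k=N_k\,d(A_k/N_k),\qquad Z_k^+=\sup_{1/2\le\theta<1}\Phi_k^\theta=Z_k\mathbf 1\{A_k\ge B_k\}.$$

These are zero when $N_k=0$. Let $\bar q_k$ be the posterior probability of misclassifying $k$, and put

$$u_k=\min\{q_k,1-q_k\}\le\bar q_k,\qquad u_{\max}=\max_ku_k.$$

**Lemma A.1 (Posterior tails)** *There is $\kappa>0$, depending only on the smallest and largest prior parameters, such that*

$$(N_k+2)^{-\kappa}e^{-Z_k}\le u_k\le(N_k+2)^{\kappa}e^{-Z_k},\qquad\bar q_k\le(N_k+2)^\kappa e^{-Z_k^+}.$$

*Consequently,*

$$\min_kZ_k^+(t)-\kappa\log(t+2)-\log K\le\Lambda_t\le\min_kZ_k(t)+\kappa\log(t+2).\tag{1}$$

Proof: Replace $\theta_k$ by $1-\theta_k$ for a noise feature, and drop the index $k$. The posterior density relative to the prior is proportional to $f(\theta)=(2\theta)^A(2-2\theta)^B$. We have $f(1/2)=1$ and $\max f=e^Z$.

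A $\mathrm{Beta}(a,b)$ prior gives any subinterval of length $h$ mass at least $(h/2)(h/4)^{a+b}/\mathrm B(a,b)$, as one sees from its middle half. Take $h=1/(N+2)$. For $x\in[0,1]$ and $\theta\in(1-h)x+[0,h]$,

$$f(\theta)\ge(1-h)^Nf(x)\ge f(x)/e.$$

Let $I_0$ and $I_1$ be the prior integrals of $f$ over $[0,1/2]$ and $[1/2,1]$. Taking $x=1/2$, and then a maximizer of $f$, gives for a suitable $\kappa$

$$I_0,I_1\ge(N+2)^{-\kappa},\qquad(N+2)^{-\kappa}e^Z\le I_0+I_1\le e^Z.$$

If $A\ge B$, then $f\le1$ on $[0,1/2]$, so $I_0\le1$. If $A<B$, then likewise $I_1\le1$, and $Z^+=0$. The three bounds follow because $\bar q=I_0/(I_0+I_1)$.

Finally, (1) follows from $\max_ku_k\le1-\Pi_t(S^*)\le\sum_k\bar q_k$. □

Call round $t$ *regular* if $L_t=S^*$ and $|D_t|=1$.

**Lemma A.2 (The challenger)** *Evaluate all $u_k$ at time $t-1$. For $y>0$,*

$$P(u_k<y\,u_{\max}\text{ for some }k\in D_t\mid\mathcal F_{t-1})\le2Ky,$$

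$$P(\text{round }t\text{ is not regular}\mid\mathcal F_{t-1})\le(1+2K^2)\bigl(1-\Pi_{t-1}(S^*)\bigr).$$

Proof: Whatever $L_t$ is, an independent draw $L''$ differs from it with probability at least $u_{\max}$. So for nonempty $J\subseteq[K]$,

$$P(J\subseteq D_t\mid\mathcal F_{t-1})\le\frac{P(J\subseteq L_t\triangle L''\mid\mathcal F_{t-1})}{u_{\max}}\le\frac{\prod_{k\in J}2u_k}{u_{\max}}.$$

Summing over singletons with $u_k<yu_{\max}$ proves the first claim. Summing over pairs gives $P(|D_t|\ge2\mid\mathcal F_{t-1})\le2K^2u_{\max}$. The second claim follows since $u_{\max}\le1-\Pi_{t-1}(S^*)$. □

**Lemma A.3 (Long-run behavior)** *Under Assumption 1 and any selection rule, almost surely:*

1. *$N_k(t)\to\infty$ and $\liminf_t A_k(t)/N_k(t)\ge p$ for all $k$. This also holds without redrawing.*
2. *$\Lambda_t=\min_kZ_k(t)+O(\log t)$.*
3. *All but $o(t)$ of the first $t$ rounds are regular.*
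4. *$\max_{k\in D_t}Z_k(t-1)\le\min_jZ_j(t-1)+O(\log t)$.*

Proof: Part 1 adapts Wu's argument. A feature in $L_t\setminus L'_t$ is played under either choice. Feature $k$ lies in this set with conditional probability at least $q_k(1-q_k)$. If $N_k$ were bounded, this lower bound would eventually be a positive constant, contradicting the conditional Borel–Cantelli lemma. The martingale strong law then gives the bound on $A_k/N_k$.

Thus $Z_k=Z_k^+$ eventually, and (1) gives part 2. Lemma A.1 also gives $\Pi_t(S^*)\to1$. By Lemma A.2 the conditional probability of an irregular round tends to zero, so the strong law gives part 3.

For part 4, take $y=t^{-2}$ in Lemma A.2, and apply Borel–Cantelli and Lemma A.1. □

## B Proofs for Results in Section 3

In this appendix we write $\rho=\rho_\alpha$.

### B.1 Proof for Proposition 3.1 and Corollary 5.1

For $\theta\in[1/2,\theta_\alpha]$ we have $\varphi_\theta(p)\ge0$, so $\Phi_k^\theta$ has nonnegative drift. The next lemma shows that these values of $\theta$ always capture a fraction $\rho$ of the evidence.

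**Lemma B.1 (Limit on dilution)** *For every $k$ and $s$ there is $\theta\in[1/2,\theta_\alpha]$ with $\Phi_k^\theta(s)\ge\rho Z_k^+(s)$.*

Proof: If $Z_k^+(s)=0$, take $\theta=1/2$. Otherwise let $x=A_k(s)/N_k(s)>1/2$. If $x\le\theta_\alpha$, take $\theta=x$.

If $x>\theta_\alpha$, take $\theta=\theta_\alpha$. The function $x\mapsto\varphi_{\theta_\alpha}(x)-\rho d(x)$ is concave, nonnegative at $\theta_\alpha$ and zero at $1$. It is therefore nonnegative between these points. □

Set

$$\xi=\frac\varepsilon3,\qquad\lambda=\log\frac{\theta_\alpha}{1-\theta_\alpha},\qquad\gamma=\frac{\xi d_\alpha}{\lambda},\qquad v=\frac{\lambda^2}{8d_\alpha},\qquad c=3(2v+2\kappa+5).$$

The expansions in Section 2.1 give $v\to4$ as $\alpha\to0$. Let $X_t$ be the number of exploration rounds up to time $t$.

**Step 1: a good event.** We claim that with probability at least $1-\eta$, the following hold for all $k$ and all $0\le s\le t$:

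- (a) $Z_k(t)-Z_k^+(t)<\ell_t$.
- (b) $A_k(t)-A_k(s)\ge(p-\gamma)(N_k(t)-N_k(s))-\ell_s/(8\gamma)$.
- (c) If $t\ge1$ and $k\in D_t$, then $u_k(t-1)\ge e^{-\ell_t}u_{\max}(t-1)$.
- (d) $X_t\ge(1-\xi)\delta t-\ell_0/\xi$.

Note that $K\sum_{n\ge0}e^{-\ell_n}\le\eta/8$.

For (a), fix $k$ and $n\ge1$, and consider the event that $N_k=n$ and $Z_k-Z_k^+\ge\ell_n$ at some time. Let $j$ be the largest integer in $[0,n/2)$ with $nd(j/n)\ge\ell_n$. If there is none, the event is empty. Otherwise put $\theta=j/n<1/2$. With $0^0=1$, the process $(2\theta)^{A_k}(2-2\theta)^{B_k}$ is a nonnegative supermartingale. At a time as above we have $A_k\le j$, so the process is at least $e^{\ell_n}$. By Ville's inequality and $\ell_{N_k(t)}\le\ell_t$, (a) fails with probability at most $\eta/8$.

For (b), fix $k$ and $s$. By Hoeffding's lemma,

$$\exp\bigl\{-8\gamma\,[A_k(t)-A_k(s)-(p-\gamma)(N_k(t)-N_k(s))]\bigr\},\qquad t\ge s,$$

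is a supermartingale. By Ville's inequality, (b) fails with probability at most $\eta/8$.

By Lemma A.2, (c) fails with probability at most $\eta/4$.

Finally, $\exp\{-\xi X_t+(1-e^{-\xi})\delta t\}$ is a supermartingale and $1-e^{-\xi}\ge\xi(1-\xi)$. So (d) fails with probability at most $e^{-\ell_0}\le\eta/8$. This proves the claim.

From now on we work on this event and fix $t\ge1$. Put $Q=\delta d_\alpha t/K$ and $b=v\ell_t/\xi$. For $\theta\in[1/2,\theta_\alpha]$, the affine function $\varphi_\theta$ has slope in $[0,\lambda]$. Hence (b) gives, simultaneously for all such $\theta$ and all $s\le s'\le t$,

$$\Phi_k^\theta(s')-\Phi_k^\theta(s)\ge\bigl(\varphi_\theta(p)-\xi d_\alpha\bigr)\bigl(N_k(s')-N_k(s)\bigr)-b.\tag{2}$$

**Step 2: all features have large evidence at some earlier time.** We show that some $s<t$ satisfies

$$\min_jZ_j^+(s)\ge(1-\xi)^2Q-(v+\kappa+4)\ell_t/\xi.\tag{3}$$

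If $X_t=0$, the right side is negative by (d), and $s=0$ works.

Otherwise, since every $D_s$ is nonempty, some feature $k$ is played in at least $X_t/K$ exploration rounds up to $t$. Let $s+1$ be the last of them. Then $N_k(s)\ge X_t/K-1$. By (2) with $\theta=p$, together with (d) and $d_\alpha<1$,

$$Z_k(s)\ge(1-\xi)d_\alpha N_k(s)-b\ge(1-\xi)^2Q-\ell_t/\xi-1-b.$$

Since $k\in D_{s+1}$, (c) and Lemma A.1 give $Z_j(s)\ge Z_k(s)-(1+\kappa)\ell_t$ for every $j$. By (a), $Z_j^+(s)\ge Z_j(s)-\ell_t$. As $\ell_t\ge1$, these inequalities prove (3).

**Step 3: a fraction of the evidence survives.** For each $j$, take $\theta$ from Lemma B.1 at this time $s$. Apply (2) to $\theta$ on $[s,t]$ and to $p$ on $[0,t]$:

$$\begin{aligned}Z_j^+(t)&\ge(1-\xi)\Phi_j^\theta(t)+\xi\Phi_j^p(t)\\&\ge(1-\xi)\bigl[\rho Z_j^+(s)-\xi d_\alpha N_j(t)-b\bigr]+\xi\bigl[(1-\xi)d_\alpha N_j(t)-b\bigr]\\&=(1-\xi)\rho Z_j^+(s)-b.\end{aligned}\tag{4}$$

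**Step 4: conclusion.** The terms subtracted on the left of (1) total at most $(\kappa+1)\ell_t$, and $(1-\xi)^3\ge1-\varepsilon$. So (3) and (4) give the first bound in part 1, and (3) alone gives the second.

Part 2 follows by letting $t\to\infty$ and then $\varepsilon,\eta\to0$.

For part 3, take $\varepsilon=1/2$ and $\eta=8K(t+2)^2e^{-\rho Q/(8c)}$. There is nothing to prove if $\eta\ge1$. Otherwise $\Lambda_t\ge\rho Q/4$ with probability at least $1-\eta$. Hence $E[1-\Pi_t(S^*)]\le\eta+e^{-\rho Q/4}$, which gives the stated bound.

For Corollary 5.1, note that $N_kd(\bar r_k)=Z_k$, and take $\varepsilon=1/2$. If $Q\ge4c\ell_t$, the right side of (3) is at least $\ell_t\ge\ell_s$, so $\tau\le s<t$. At time $\tau$, (a) forces $A_k>B_k$ for all $k$, so the reported set is $S^*$. □

### B.2 Proof for Proposition 3.2

Label the features so that feature 1 is noise. Put

$$R=\frac{1-p}{\theta_\alpha-p}>1,\qquad n_i=i!,\qquad n_i'=\lfloor Rn_i\rfloor.$$

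On the $n$-th play of feature 1, let $Y^1$ have mean $p$ if $n_i<n\le n'_i$ for some $i$, and mean $1$ otherwise. Every other $Y^k$ always has mean $p$. All rewards are drawn independently.

Only $o(n_i)$ of the first $n_i$ plays of feature 1 have mean $p$. After $n_i$ plays, therefore, $Z_1\sim n_i\log2$.

Since $1+(R-1)p=R\theta_\alpha$, the strong law gives $A_1/N_1\to\theta_\alpha$ along the play counts $n_i'$. After $n_i'$ plays, therefore,

$$Z_1\sim Rn_i\,\varphi_{\theta_\alpha}(\theta_\alpha)=n_i\bigl[\varphi_{\theta_\alpha}(1)+(R-1)\varphi_{\theta_\alpha}(p)\bigr]=\rho\,n_i\log2.$$

By Proposition 3.1, $\sum_t(1-\Pi_t(S^*))<\infty$ almost surely. Lemma A.2 and the conditional Borel–Cantelli lemma show that all sufficiently late rounds are regular.

Let $s_i+1$ be the round of play number $n_i+1$ of feature 1. For large $i$ we have $D_{s_i+1}=\{1\}$. By Lemma A.3(4) and the strong law, each of the other $m-1$ noise features $j$ satisfies

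$$Z_1(s_i)\le Z_j(s_i)+o(s_i)=d_\alpha N_j(s_i)+o(s_i).$$

In regular rounds these features are played only singly and only during exploration. Their counts thus sum to at most $\delta s_i+o(s_i)$, and

$$Z_1(s_i)\le\Bigl(\frac{\delta d_\alpha}{m-1}+o(1)\Bigr)s_i.$$

Let $t_i$ be the round of play number $n_i'$. For large $i$ we have $t_i\ge s_i$, and $Z_1(t_i)=(\rho+o(1))Z_1(s_i)$. The upper bound in (1), applied at the times $t_i$, finishes the proof. □

### B.3 Proof for Proposition 3.3

Fix a noise feature $k$ and $\zeta>0$. Without redrawing, $P(k\in S_t\mid\mathcal F_{t-1})\le2q_k(t-1)$. By Borel–Cantelli, all but finitely many rounds $s$ in which $k$ is played have $q_k(s-1)\ge s^{-1-\zeta}$.

By Lemmas A.1 and A.3(1), $k$ is played infinitely often, and eventually $u_k=q_k\le e^{-d_\alpha N_k/2}$.

For large $t$, let $s\le t$ be the last round in which $k$ was played. The two bounds on $q_k(s-1)$ give $N_k(t)=O(\log t)$. Lemma A.1 then gives

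$$Z_k(s-1)\le(1+\zeta)\log t+O(\log\log t).$$

One play raises $Z_k$ by at most $\log2$. Applying Lemma A.1 again,

$$\Lambda_t\le-\log u_k(t)\le(1+\zeta)\log t+O(\log\log t).$$

Let $\zeta\to0$ along a sequence. □

## C Proofs for Results in Section 4

### C.1 Proof for Proposition 4.1

The function $g_k$ is affine with positive slope unless $k\in S^*$, $\beta>0$ and $\mu_k>\nu_k$. In that case put $z=(\beta\mu_k+x\nu_k)/(\beta+x)$. Differentiation gives

$$g_k'(x)=\varphi_z(\nu_k),\qquad g_k''(x)=\frac{(z-\nu_k)^2}{(\beta+x)z(1-z)}>0.\tag{5}$$

In all cases $g_k(x)\ge xd_\alpha$. Every point of $W$ has a coordinate of at least $\delta/K$, so every equilibrium has $\Gamma(w)\ge\delta d_\alpha/K$.

**Lemma C.1 (Finiteness)** *There are finitely many equilibria.*

Proof: Extend each non-affine $g_k$, by the same formula, to the half-line on which $\nu_k<z\le1$. This half-line contains $[0,\infty)$, and $\beta+x>0$ at its left endpoint.

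By (5), $g_k$ is analytic with $g_k''>0$ in the interior, and $g_k'$ increases from $-\infty$ to $d(\nu_k)>0$. Let $y_k^-$ be its minimum value and $y_k^+$ its value at the left endpoint. Then $g_k$ has an increasing inverse on $[y_k^-,\infty)$ and a decreasing inverse on $[y_k^-,y_k^+]$. Both are analytic in the interior of their domains. Because the minimum is nondegenerate, both are analytic functions of $\sqrt{y-y_k^-}$ near $y_k^-$.

The decreasing inverse has second derivative $g_k''/|g_k'|^3>0$. This tends to $+\infty$ at $y_k^+$. Indeed, as $z\to1$, $g_k''$ has order $1/(1-z)$, while $|g_k'|$ has order $\log(1/(1-z))$.

An equilibrium is determined by its support $J$, an inverse branch $h_k$ for each $k\in J$, and its level $y=\Gamma(w)$. The level is a zero of

$$F(y)=\sum_{k\in J}h_k(y)-\delta.$$

There are finitely many choices of support and branches, so it suffices to show that each $F$ has finitely many zeros. If all branches are increasing, there is at most one.

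Otherwise the common domain is compact, and we may assume it is an interval $[y_0,y_1]$ with $y_0<y_1$. At least one decreasing branch ends at $y_1$. All decreasing branches are convex, and all increasing branches are analytic at $y_1$. Hence $F''(y)\to+\infty$ as $y\uparrow y_1$.

It follows that $F$ is not identically zero and that its zeros do not accumulate at $y_1$. By analyticity they do not accumulate in $(y_0,y_1)$. By analyticity in $\sqrt{y-y_0}$ they do not accumulate at $y_0$. □

**Part 1.** Work on an event of probability one on which Lemma A.3 and the strong laws hold. Then $X_t/t\to\delta$. Up to errors of $o(t)$, there are $\beta t$ rounds in which the leader $S^*$ is played and $tw_k(t)$ exploration rounds in which $\{k\}$ is played.

Both $Z_k$ and $Z_k^+$ are continuous functions of $(A_k,B_k)$, homogeneous of degree one. The strong law therefore gives

$$Z_k(t)/t=g_k(w_k(t))+o(1),\qquad Z_k^+(t)/t=g_k(w_k(t))+o(1).\tag{6}$$

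In particular $\Lambda_t/t=\Gamma(w(t))+o(1)$. It remains to show that $w(t)$ converges to an equilibrium.

Let $G(w)=\sum_kw_kg_k(w_k)-\delta\Gamma(w)$. This function is continuous and nonnegative on $W$, and it vanishes exactly at the equilibria.

The vector $w(t)$ moves only in exploration rounds. In such a round, with $I=\min D_t$,

$$w(t)-w(t-1)=\frac{\delta\mathbf e_I-w(t-1)}{X_t},$$

where $\mathbf e_I$ is a coordinate vector. This step has $\ell^1$ norm at most $2/X_t$.

By Lemma A.3(4) and (6), $g_I(w_I(t-1))=\Gamma(w(t-1))+o(1)$. The gradient of $V$ is $(g_k(w_k))_k$, which is uniformly continuous on $W$. So in exploration rounds,

$$V(w(t))-V(w(t-1))=\frac{-G(w(t-1))+o(1)}{X_t}.\tag{7}$$

We first show that $V(w(t))$ converges. If not, Lemma C.1 lets us choose $a_1<a_2$ strictly between its lower and upper limits such that no equilibrium has $V\in[a_1,a_2]$. On the compact set $\{a_1\le V\le a_2\}$, $G$ is bounded away from zero. By (7), late steps from this set cannot increase $V$. Since the steps tend to zero, $V(w(t))$ eventually cannot pass from below $a_1$ to above $a_2$, a contradiction.

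Next, suppose that a limit point $\bar w$ is not an equilibrium. Then $G\ge2a>0$ on some $\ell^1$ ball of radius $2\sigma$ around it. Start at a late time when $w(t)$ is within $\sigma$ of $\bar w$. Continue until the sum of $1/X_t$ over subsequent exploration rounds first exceeds $\sigma/4$. This happens because the harmonic series diverges, and the sum is then at most $\sigma/2$.

During this stretch the path stays in the ball, so (7) lowers $V$ by at least $a\sigma/4$. Such stretches start at arbitrarily late times, which contradicts the convergence of $V(w(t))$.

All limit points thus lie in the finite set of equilibria. Since the steps tend to zero, there is only one limit point.

**Part 2.** Let $w^*$ be a local minimizer of $V$. It is an equilibrium, since otherwise moving mass to a coordinate with smaller $g_k$ would lower $V$. It is a strict local minimizer, since nearby points with the same value would also be local minimizers, and equilibria are isolated.

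Choose a small closed ball $U\subset W$ of radius $2\sigma$ around $w^*$ such that $U$ contains no other equilibrium, $V>V(w^*)$ on $U\setminus\{w^*\}$, and $\Gamma\ge\Gamma(w^*)/2$ on $U$. Choose

$$V(w^*)<a_1<a_2<\min\{V(w):w\in U,\ \|w-w^*\|_1\ge\sigma\}.$$

The set $U'=\{w\in U:V(w)\le a_2\}$ lies within distance $\sigma$ of $w^*$, and $G$ is bounded away from zero on $U'\cap\{V\ge a_1\}$.

Consider a modified process in which the agent's draws in the first $T$ rounds are prescribed. All these rounds are regular, $\lceil\delta T\rceil$ of them explore, and $w(T)=w^*+O(1/T)$. Rewards are generated as usual, and TTTS runs from round $T+1$. Under TTTS each prescribed draw has positive conditional probability, whatever the history. An event of positive probability for the modified process therefore has positive probability for TTTS.

By Azuma's inequality and Lemma A.2, the following hold together for the modified process with probability tending to one as $T\to\infty$:

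- For all $t\ge T$, we have $|X_t-\delta t|\le t^{2/3}$, and $\bigl|\sum_{s\le t:\,k\in S_s}(Y_s^k-p_k(S_s))\bigr|\le t^{2/3}$ for every $k$.
- For all $t>T$ and $k\in D_t$, we have $u_k(t-1)\ge t^{-2}u_{\max}(t-1)$.
- Every round $t>T$ with $1-\Pi_{t-1}(S^*)\le t^{-2}$ is regular.

On this event, for large $T$, we show by induction on $t\ge T$ that all rounds up to $t$ are regular and $w(t)\in U'$. This holds at $t=T$.

Suppose it holds at $t$. The first two properties and uniform continuity bound the $o(1)$ terms in (6) at time $t$, and in (7) at round $t+1$, by a deterministic quantity that tends to zero as $T\to\infty$. Hence $\min_kZ_k^+(t)\ge t\Gamma(w^*)/4$. By (1) and the third property, round $t+1$ is regular.

The next step has size $O(1/T)$, so $w(t+1)\in U$. If $V(w(t))<a_1$, this small step leaves $V$ below $a_2$. If $V(w(t))\ge a_1$, then $V$ does not increase, by (7). In both cases $w(t+1)\in U'$, which completes the induction.

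So with positive probability $w(t)$ stays in $U$ from time $T$ onward. By part 1 it then converges to $w^*$.

**Part 3.** By (5), the condition makes every $g_k$ strictly increasing. Let $w$ be an equilibrium and $w'\ne w$ a point of $W$. Some $k$ has $w_k'<w_k$, so

$$\Gamma(w')\le g_k(w_k')<g_k(w_k)=\Gamma(w).$$

Thus $w$ is the unique maximizer of $\Gamma$. □

### C.2 Proof for Corollary 4.1

Here $g_3(x)=x\log2$. For $k=1,2$,

$$g_k(0)=\tfrac12d(0.9)\in(0.18,0.19),\qquad g_k(\tfrac12)\le d(0.75)<0.14,\qquad g_k'(0)>-0.41>-\log2.$$

By convexity, $g_k(x)-(\frac12-x)\log2$ is strictly increasing. It changes sign on $(0,\frac12)$, so it has a unique zero $x_k$ there. Convexity also gives $g_k(x_k)<g_k(0)=g_{3-k}(0)$.

Consider the point with $w_k=x_k$, $w_3=\frac12-x_k$ and $w_{3-k}=0$. It minimizes $V$ on the edge $w_{3-k}=0$. Near this point, moving mass from coordinate $3$ to coordinate $3-k$ strictly increases $V$. It is therefore a local minimizer on $W$, with level $(\frac12-x_k)\log2$.

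Since $g_1<g_2$ on $(0,\frac12]$, we have $x_1>x_2$, and the two levels differ. Numerically, $x_1\approx0.329$ and $x_2\approx0.297$. Apply Proposition 4.1(2). □

## D Proofs for Results in Section 5

### D.1 Proof for Proposition 5.1

**Part 1.** Let $k^*\in S^*$ attain the maximum in $H_1$. A regular round plays either $S^*$ or a single feature. By Lemma A.3(3),

$$N_{k^*}(t)+\sum_{k\notin S^*}N_k(t)\le t+o(t).$$

In regular rounds, $Y^k$ has mean $\nu_k$ for a noise feature $k$, and $Y^{k^*}$ has mean in $[1/2,\mu_{k^*}]$. The strong law gives

$$Z_k(t)=d(\nu_k)N_k(t)+o(t)\quad(k\notin S^*),\qquad Z_{k^*}(t)\le d(\mu_{k^*})N_{k^*}(t)+o(t).$$

Hence $(H_0+H_1)\min_kZ_k(t)\le t+o(t)$. Apply Lemma A.3(2).

**Part 2.** In a regular round with $D_t=\{k\}$, Algorithm 2 plays $\{k\}$ if $k$ is noise and $S^*$ if $k$ is true. Let $n_0(t)$ count the regular rounds of the second kind. For each noise feature $k$, let $n_k(t)$ count the regular rounds that play $\{k\}$.

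Put $c_0=1/H_1$, $c_k=d(\nu_k)$ and $z(t)=\min_ic_in_i(t)$, where $i$ ranges over $0$ and the noise features. The strong law gives

$$Z_k(t)=d(\mu_k)n_0(t)+o(t)\quad(k\in S^*),\qquad Z_k(t)=c_kn_k(t)+o(t)\quad(k\notin S^*).$$

Thus $\min_kZ_k(t)=z(t)+o(t)$.

If round $s$ is counted by $n_i$ and $D_s=\{k\}$, then Lemma A.3(4) gives

$$c_in_i(s-1)\le Z_k(s-1)+o(s)\le z(s-1)+o(s).$$

Apply this to the last such round $s\le t$, if there is one. Since $z$ is nondecreasing, $c_in_i(t)\le z(t)+o(t)$. Therefore $n_i(t)=z(t)/c_i+o(t)$ for every $i$.

Summing over $i$ gives $t=(H_0+H_1)z(t)+o(t)$. Both claims follow, the first by Lemma A.3(2). □

### D.2 Proof for Proposition 5.2

By Proposition 4.1, it suffices to bound $\Gamma(w)$ at an arbitrary equilibrium $w$. Since $\Gamma(w)>0$, every noise feature has $w_k=\Gamma(w)/d(\nu_k)$. Thus

$$\Gamma(w)\le\delta/H_0,\tag{8}$$

with equality if no true feature has positive weight. In that case $\Gamma(w)\ge\delta\Gamma^*$.

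Suppose instead that $w_k>0$ for some $k\in S^*$. We use the expansion

$$d\Bigl(\frac{1+y}2\Bigr)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},\qquad0\le y\le1,$$

which lies between $y^2/2$ and $y^2/2+(\log2-\frac12)y^4$. Take $y=2\mu_k-1$. Since $\nu_k\ge1/2$ and $\beta+w_k\le1$,

$$\Gamma(w)=g_k(w_k)\ge\frac{\beta^2y^2}{2(\beta+w_k)}\ge\frac{\beta^2y^2}{2}.$$

The same expansion gives

$$\frac2{y^2}-\frac1{d(\mu_k)}=\frac{d(\mu_k)-y^2/2}{d(\mu_k)\,y^2/2}\le4\log2-2<\frac1{\log2}\le H_0.$$

Hence $2/y^2\le H_0+H_1$, and $\Gamma(w)\ge\beta^2\Gamma^*$. If $\mu_k=\nu_k$, we have instead $g_k(w_k)\ge\beta d(\mu_k)\ge\beta\Gamma^*$. This proves both lower bounds.

For sharpness, take $K=3$ and $S^*=\{1,2\}$, with $p_k(S)=\nu_k$ whenever $S\ne S^*$. We give two families of instances, indexed by $\Delta\to0$.

First, let $\mu_k=\nu_k=1$ for $k=1,2$, and let $\nu_3=\frac12+\Delta$. By (8), every equilibrium has

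$$\Gamma(w)/\Gamma^*\le\delta(1+H_1/H_0)\to\delta.$$

Second, let $\mu_1=\frac12+\Delta$, $\nu_1=\frac12+\Delta^2$ and $\mu_2=\nu_2=\nu_3=1$. Then $\Gamma^*\sim2\Delta^2$. Every equilibrium has $\Gamma(w)\le g_1(w_1)\le d(\mu_1)=O(\Delta^2)$. It also has $w_k\log2\le\Gamma(w)$ for $k=2,3$. Hence $\beta+w_1=1-O(\Delta^2)$, and

$$\Gamma(w)\le g_1(w_1)=2\beta^2\Delta^2+o(\Delta^2).$$

So $\Gamma(w)/\Gamma^*\le(1-\delta)^2+o(1)$, uniformly over the equilibria. Together, the two families rule out any constant larger than $\min\{\delta,(1-\delta)^2\}$. □
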